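# A curvature threshold for exponential convergence of a compact SVM neural network with indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, He and Hu proved that their analog network for support vector machine (SVM) training converges when the Hessian $Q$ is positive semidefinite. This letter extends their theorem to a class of indefinite Hessians and adds a rate. Let $\nu=\max\{0,-\lambda_{\min}(Q)\}$. If the leakage constants are at least $1/2$, $\nu\le1/50$ and $\nu\|Q\|\le1/30$, then every trajectory converges exponentially to a single equilibrium, whose output is a Karush–Kuhn–Tucker (KKT) point. The thresholds do not depend on the sample size or the box bound, and any symmetric kernel meets them after the objective is rescaled. For arbitrary fixed positive leakage constants and any $\ell<1$, the bound $\nu\|Q\|\le\ell$ suffices once $\nu$ is small enough. No $\ell>2$ has this property. For quadratic programs with a box and general linear equalities, the worst-case threshold as $\nu\to0$ is determined exactly.

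*Keywords:* Neural network; Support vector machine; Indefinite kernel; Nonconvex quadratic programming; Exponential convergence

## 1. Introduction

An analog network is useful as an optimization solver only if its state settles. For constrained problems this is usually deduced from convexity, because convexity makes a suitable distance to a solution decrease along trajectories.

The training of SVMs is a typical case. The networks of Xia and Wang [1] and of Perfetti and Ricci [2] solve the dual quadratic program under definiteness or uniqueness assumptions. Yang, He and Hu [3] added leakage constants $d_i>0$ to a model of Gao and Liao [4] and obtained a compact circuit. Their Theorem 1 states that it converges whenever $Q$ is positive semidefinite, and gives no rate. Two situations lie outside that theorem:

- kernels such as the sigmoid kernel need not satisfy Mercer's condition [5,6]; and
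- a singular semidefinite $Q$ can become indefinite under arbitrarily small errors in the weights.

How much negative curvature, then, can the network tolerate?

This letter shows that the deciding quantity is the product $\nu\|Q\|$, where $\nu=\max\{0,-\lambda_{\min}(Q)\}$. Under an explicit condition, which holds for every semidefinite $Q$ and all $d_i>0$, each trajectory converges exponentially to one equilibrium. When all $d_i\ge1/2$, as in the circuit of [3], it is enough that $\nu\le1/50$ and $\nu\|Q\|\le1/30$. No uniqueness, strict complementarity or constraint qualification is assumed. As $\nu\to0$, the condition allows $\nu\|Q\|$ to approach $1$. This constant is optimal within a factor of two for SVMs, and its analogue for general equality constraints is exactly optimal.

## 2. Architecture of the model

### 2.1. Preliminaries

Given labels $y\in\{\pm1\}^N$ and a symmetric kernel matrix $(K_{ij})$, put $q_{ij}=y_iy_jK_{ij}$, $e=(1,\dots,1)^T$ and $B=[0,h]^N$ with $h>0$. The dual SVM problem is

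$$\min\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{s.t.}\quad y^T\alpha=0,\ \ \alpha\in B.\tag{1}$$

It is a special case of

$$\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha-p^T\alpha\quad\text{s.t.}\quad A\alpha=b,\ \ \alpha\in B.\tag{2}$$

Throughout, $Q$ is symmetric and (2) is feasible. Problem (1) is always feasible. We write $|\cdot|$ for the Euclidean norm, $L=\|Q\|$ for the spectral norm, $P$ for the projection onto $B$, and $N_B$ for the normal cone of $B$. A *KKT pair* $(\alpha,\mu)$ satisfies

$$0\in\nabla f(\alpha)+A^T\mu+N_B(\alpha),\qquad A\alpha=b,$$

and $\alpha$ is then a *KKT point*. Every minimizer is a KKT point. The converse holds if $f$ is convex on the feasible set.

### 2.2. Existing models

With $D=\operatorname{diag}(d_1,\dots,d_N)\succ0$, $\tau>0$ and $\alpha=P(x)$, the network of [3] is

$$\tau\dot x=D(\alpha-x)-Q\alpha+e-y(\mu+y^T\alpha),\qquad\tau\dot\mu=y^T\alpha.\tag{3}$$

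The choice $D=I$ gives the model of [4], and the circuit in [3] uses $d_i=2+\sum_j|q_{ij}+y_iy_j|$.

For convex problems, Ozaslan, Patrinos and Jovanović [7] proved semi-global exponential stability of a different primal-dual flow under polyhedral-type assumptions, without strong convexity. The main novelty here is therefore the case $\nu>0$.

For nonconvex problems of the form (2), the closest work is that of Zhang and Luo [8,9]. They observed that the plain augmented Lagrangian iteration can oscillate, and they stabilized it by feeding back an exponential average of the iterates through a proximal term. With small dual steps, their method converges linearly on quadratic programs. In a circuit, this feedback would need $N$ further integrators. Thieu [10] proved that a dynamical system for indefinite quadratic programs approaches the KKT set, but that system projects onto the whole feasible polyhedron. Liu et al. [11] analyze classical multiplier updates for smooth nonconvex equality-constrained problems, and Evens et al. [12] treat the Chambolle–Pock iteration under weak Minty conditions. None of these results concerns the saturated dynamics (3).

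### 2.3. A revised model

Multiplying the objective of (1) by $\varepsilon>0$ preserves its KKT points and multiplies their multipliers by $\varepsilon$. The corresponding network is

$$\tau\dot x=D(\alpha-x)-\varepsilon(Q\alpha-e)-y(\mu+y^T\alpha),\qquad\tau\dot\mu=y^T\alpha.\tag{4}$$

It differs from (3) only in its weights and its constant input. Both are instances of the following network for (2), which is the one we analyze:

$$\tau\dot x=D(\alpha-x)-\nabla f(\alpha)-A^T(\mu+A\alpha-b),\qquad\tau\dot\mu=A\alpha-b.\tag{5}$$

Its right-hand side is globally Lipschitz, so solutions are unique and exist for all time.

## 3. Stability analysis

Let $d=\min_id_i$ and

$$\theta=\max\Big\{1,\ \max_I\|A_I^\dagger\|\Big\},$$

where $A_I$ ranges over the nonempty column submatrices of $A$ and $\dagger$ denotes the pseudoinverse. For the SVM, $\|A_I^\dagger\|=|I|^{-1/2}$, so $\theta=1$. Our convergence condition is

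$$\theta\sqrt{\nu L+(\beta+\nu)^2}\,\Big(1+2\sqrt{\nu/\beta^3}\Big)<1\quad\text{for some }\beta\in(0,d].\tag{6}$$

The proof draws on several known ideas. Exponential averages and proximal value functions are used in [8], although here the averages occur only in the analysis. The function $F$ below is the forward–backward envelope [13]. The function $S$ is a storage function in the spirit of Zames–Falb multipliers [14]. The passage from descent to a rate follows the error-bound method of Luo and Tseng [15].

The first two lemmas are known in substance (see [3] and [16], respectively). We prove them because we need the first without convexity and the second with an explicit constant.

**Lemma 1.** *The map $(x,\mu)\mapsto(P(x),\mu)$ is a bijection from the equilibria of (5) onto the KKT pairs of (2).*

**Proof.** We have $\alpha=P(x)$ if and only if $x-\alpha\in N_B(\alpha)$, and this cone is invariant under $D$ and $D^{-1}$. The equilibrium equations are $A\alpha=b$ and $x-\alpha=-D^{-1}(\nabla f(\alpha)+A^T\mu)$. They give both the KKT conditions and the inverse map. □

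For $s\in A(B)$, let $\Pi_s$ be the projection onto $\{u\in B:Au=s\}$.

**Lemma 2.** *For all $\xi\in\mathbb R^N$ and $s,s'\in A(B)$, we have $|\Pi_s(\xi)-\Pi_{s'}(\xi)|\le\theta|s-s'|$.*

**Proof.** Fix $\xi$. The equality $u=\Pi_s(\xi)$ holds exactly when $Au=s$ and $u=P(\xi-A^T\lambda)$ for some $\lambda$. Thus the graph of $s\mapsto\Pi_s(\xi)$ is a finite union of polyhedra and is closed. Since $B$ is compact, the map is continuous.

Let $u=\Pi_s(\xi)$ and $I=\{i:0<u_i<h\}$. The bounds on $u_I$ are inactive, so

$$u_I=\xi_I+A_I^\dagger(s-A_{I^c}u_{I^c}-A_I\xi_I),\qquad u_{I^c}\in\{0,h\}^{I^c}.$$

Hence the map agrees at each point with one of finitely many $\theta$-Lipschitz affine maps. On the segment $[s,s']$ it is therefore continuous and piecewise affine with slopes at most $\theta$. □

Rescale time so that $\tau=1$. Fix a trajectory and a number $\beta\in(0,d]$. For a continuous signal $g$, define

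$$\bar g(t)=e^{-\beta t}g(0)+\int_0^t\beta e^{-\beta(t-t')}g(t')\,dt'.$$

This is an average with respect to a probability measure, and $\dot{\bar g}=\beta(g-\bar g)$. If $g$ is $C^1$, integration by parts gives $\overline{\dot g}=\beta(g-\bar g)+e^{-\beta t}\dot g(0)$. Put $D_\beta=D-\beta I\succeq0$ and

$$z=x-\alpha,\quad v=\alpha-\bar\alpha,\quad\sigma=A\bar\alpha-b,\quad\lambda=\bar\mu+\sigma,\quad n=\beta z+D_\beta\bar z.$$

Since $\alpha,\bar\alpha\in B$, the signals $v$ and $\sigma$ are bounded. Averaging (5) gives

$$\beta v+n+\nabla f(\bar\alpha)+A^T\lambda=\rho,\qquad\dot{\bar\mu}=\sigma-e^{-\beta t}\dot\mu(0),\tag{7}$$

where $\rho=-e^{-\beta t}\dot x(0)$. Also $\dot{\bar\alpha}=\beta v$ and $\dot\sigma=\beta Av$.

Let $r(t)=(|\dot x(0)|+|\dot\mu(0)|)e^{-\beta t}$. Constants implied by $O(\cdot)$ may depend on the problem, on $D$ and on the parameters chosen in the proof, but not on $t$ or the trajectory. Define

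$$\Gamma=\overline{\alpha^TD_\beta z}-\bar\alpha^TD_\beta\bar z,\qquad\omega=\overline{\alpha^TD_\beta z}-\alpha^TD_\beta\bar z,\qquad J=v^Tz+\Gamma/\beta,$$

$$S=\tfrac12|v|^2+\frac{|\sigma|^2}{2\beta^2}+J,\qquad E=f(\bar\alpha)+\bar\mu^T\sigma+\tfrac12|\sigma|^2,$$

$$F=\min_{u\in B,\ Au=b}\Big\{f(\bar\alpha)+\nabla f(\bar\alpha)^T(u-\bar\alpha)+\tfrac\beta2|u-\bar\alpha|^2\Big\}.$$

These functions are locally Lipschitz in $t$, and formulas for their derivatives are understood almost everywhere. Finally, with $\xi=\bar\alpha-\nabla f(\bar\alpha)/\beta$, set

$$u_0=\Pi_b(\xi),\qquad u_1=\Pi_{A\alpha}(\xi),\qquad u_2=P(\xi-A^T\lambda/\beta).$$

The minimum defining $F$ is attained at $u_0$.

**Lemma 3.** *We have $\omega\ge0$ and $0\le\Gamma\le\beta J\le\beta S$. Moreover,*

$$n^Tv=\beta J-\omega,\qquad n^T(u-\alpha)\le\omega,\qquad n^T(u-\bar\alpha)\le\beta J\quad(u\in B),\tag{8}$$

$$\beta|\alpha-u_j|^2\le\omega+O(r)\quad(j=1,2),\tag{9}$$

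$$E\le\beta J+O(1+r).\tag{10}$$

**Proof.** At all times, $z_i(\alpha_i-u_i)\ge0$ for every $u\in B$ and every $i$. In particular $v_iz_i\ge0$. Averaging with $u$ fixed gives

$$u^TD_\beta\bar z\le\overline{\alpha^TD_\beta z}.$$

The choices $u=\bar\alpha(t)$ and $u=\alpha(t)$ show that $\Gamma,\omega\ge0$, and $\Gamma\le\beta J\le\beta S$ follows. The same inequality, together with $z^T(u-\alpha)\le0$, gives $n^T(u-\alpha)\le\omega$. Since $v^TD_\beta\bar z=\Gamma-\omega$, we get $n^Tv=\beta J-\omega$. Adding these two relations completes (8).

For $j=1,2$, the projection inequality gives

$$(\xi-A^T\lambda/\beta-u_j)^T(\alpha-u_j)\le0,$$

where for $j=1$ we use $A(\alpha-u_1)=0$. By (7), $\beta(\alpha-\xi)+A^T\lambda=\rho-n$. Hence $\beta|\alpha-u_j|^2\le(\rho-n)^T(\alpha-u_j)$, and (8) yields (9).

For a feasible $u$, (7) and (8) give

$$\lambda^T\sigma=(\rho-\beta v-\nabla f(\bar\alpha))^T(\bar\alpha-u)+n^T(u-\bar\alpha)\le O(1+r)+\beta J.$$

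As $E=f(\bar\alpha)+\lambda^T\sigma-\frac12|\sigma|^2$, this proves (10). □

**Lemma 4.** *Along the trajectory,*

$$\dot\Gamma\ge\beta\omega-2\beta^2J,\tag{11}$$

$$\dot S=-v^TQv-|Av|^2-\beta J+O(r),\tag{12}$$

$$\dot E=|\sigma|^2-\beta^2|v|^2-\beta^2J+\beta\omega+O(r),\tag{13}$$

$$\dot F=-\beta^2|v|^2+\beta v^TQv+\beta(\beta v-Qv)^T(\alpha-u_0).\tag{14}$$

**Proof.** Direct differentiation gives

$$\dot\Gamma=\beta v^TD_\beta(z-\bar z)-\beta\Gamma=\beta v^TD_\beta z+\beta\omega-2\beta\Gamma.$$

Since $v^TD_\beta z\ge0$ and $\Gamma\le\beta J$, (11) follows.

If $z_i\ne0$, then $\alpha_i$ is locally constant. Thus $\dot\alpha^Tz=0$ and $\dot v^Tz=-\beta v^Tz$. Consequently

$$\dot J=v^T\dot z+v^TD_\beta(z-\bar z)-\beta J=v^T\dot n/\beta-\beta J.$$

Differentiating the first equation of (7) gives

$$\beta\dot v+\dot n+\beta Qv+A^T(\sigma+\beta Av)=O(r).$$

Take the inner product with $v/\beta$, and use the formula for $\dot J$ and the identity $(Av)^T\sigma/\beta=\dot\sigma^T\sigma/\beta^2$. The result is (12).

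Next, $\dot E=\beta v^T(\nabla f(\bar\alpha)+A^T\lambda)+\dot{\bar\mu}^T\sigma$. Substituting (7) and (8) gives (13).

By Danskin's theorem, the gradient of $F$ with respect to $\bar\alpha$ is $(\beta I-Q)(\bar\alpha-u_0)$. Since $\bar\alpha-u_0=(\alpha-u_0)-v$, we obtain (14). □

Identity (12) is where the product $\nu L$ comes from. It shows that $v^TQv$ is nonpositive on average. The mean square of $|Qv|$ is then at most $\nu L$ times that of $|v|$, whereas the pointwise bound has the factor $L^2$. To exploit this, put

$$W=\beta^2|v|^2+|\sigma|^2+\omega+J+r.$$

**Lemma 5.** *Suppose that $\beta$ satisfies (6). There are positive constants $c_1,\dots,c_4,\eta$, independent of the trajectory, such that*

$$\Phi=F-c_1E-c_2\Gamma+c_3S+c_4r$$

*is bounded below on $[0,\infty)$ and satisfies $\dot\Phi\le-\eta W$.*

**Proof.** Let $K=\sqrt{\nu L+(\beta+\nu)^2}$. By (6) we can choose $\zeta>0$ with

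$$\zeta^2\ge4\nu/\beta^3,\qquad k:=\theta K(1+\zeta)<1.$$

Since $\theta K\ge\beta$, we have $\beta<1$ and $\beta\zeta<1$. Write

$$X=\beta|v|,\qquad R=\beta|\beta v-Qv|,\qquad T=|\sigma|+|Av|+|\alpha-u_1|.$$

As $A\alpha-b=\sigma+Av$, Lemma 2 gives $|\alpha-u_0|\le\theta T$. Hence (14) implies

$$\dot F\le-X^2+\beta v^TQv+\frac k2\Big(\frac{R^2}{K^2}+\frac{T^2}{(1+\zeta)^2}\Big).\tag{15}$$

From (12) we have the two inequalities

$$v^TQv\le-\dot S+O(r),\qquad|Av|^2+\beta J\le\frac\nu{\beta^2}X^2-\dot S+O(r).\tag{16}$$

*Estimate of $R$.* For $q\in[-\nu,L]$ we have $(q-\beta)^2\le Lq+K^2$. Indeed, this holds at both endpoints, and the left side is convex in $q$. Applying it to the eigenvalues of $Q$ and using (16) gives

$$R^2\le K^2X^2-\beta^2L\dot S+O(r).\tag{17}$$

*Estimate of $T$.* By the Cauchy–Schwarz inequality, (9) and (11),

$$\begin{aligned}(|Av|+|\alpha-u_1|)^2&\le\Big(1+\frac2\beta\Big)\Big(|Av|^2+\frac\beta2|\alpha-u_1|^2\Big)\\&\le\frac3\beta\Big(|Av|^2+\beta J+\frac{\dot\Gamma}{2\beta}\Big)+O(r).\end{aligned}$$

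By (13), $|\sigma|^2\le X^2+\beta^2J+\dot E+O(r)$. With $M=\beta+3/(\beta\zeta)$, it follows that

$$\begin{aligned}\frac{T^2}{1+\zeta}&\le|\sigma|^2+\frac{(|Av|+|\alpha-u_1|)^2}\zeta\\&\le X^2+M(|Av|^2+\beta J)+\dot E+\frac{3\dot\Gamma}{2\beta^2\zeta}+O(r).\end{aligned}$$

Now $M\nu/\beta^2\le\beta^2\zeta^2/4+3\zeta/4\le\zeta$, so (16) yields

$$\frac{T^2}{1+\zeta}\le(1+\zeta)X^2+\dot U_1+O(r),\qquad U_1=E+\frac{3\Gamma}{2\beta^2\zeta}-MS.\tag{18}$$

*Estimate of $W$.* By (13), (11), the bound $(1+\beta)^2\le4$ and (16),

$$W\le2X^2+4J+\dot E+\frac{\dot\Gamma}\beta+O(r)\le(2+\zeta^2)X^2+\dot U_2+O(r),\tag{19}$$

where $U_2=E+\Gamma/\beta-4S/\beta$.

*Combination.* Substituting (16)–(18) into (15) shows that

$$\Phi_0=F+\Big(\beta+\frac{k\beta^2L}{2K^2}\Big)S-\frac k{2(1+\zeta)}U_1$$

satisfies $\dot\Phi_0\le-(1-k)X^2+O(r)$. Let $\eta=(1-k)/(2+\zeta^2)$ and $\Phi=\Phi_0-\eta U_2+c_4r$. Since $\dot r=-\beta r$, (19) gives $\dot\Phi\le-\eta W$ when $c_4$ is large enough.

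Finally, $F$ is bounded and $S\ge J\ge0$. By (10) and $\Gamma\le\beta J$, both $U_1$ and $U_2$ are at most $O(1+r)$. Hence $\Phi$ is bounded below. □

**Lemma 6.** *In the setting of Lemma 5, there are a finite set $Z\subset\mathbb R$ and constants $C_0,W_0>0$, independent of the trajectory, such that $\operatorname{dist}(\Phi,Z)\le C_0W$ whenever $W\le W_0$.*

**Proof.** If two KKT points $u,u'$ have the same active bounds, then $\nabla f(u)^T(u'-u)=\nabla f(u')^T(u'-u)=0$. Since $f$ is quadratic, $f(u)=f(u')$. Thus

$$Z=\{(1-c_1)f(u):u\text{ is a KKT point}\}$$

is finite.

We use Robinson's theorem [17]: if the graph of a set-valued map $\mathcal K$ is a finite union of polyhedra, then there is a constant $C$ such that, for all $s$ near $0$, every point of $\mathcal K(s)$ lies within $C|s|$ of $\mathcal K(0)$. It applies to

$$\mathcal K(s_1,s_2)=\{(u,\lambda'):s_1\in\nabla f(u)+A^T\lambda'+N_B(u),\ Au-b=s_2\},$$

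for which $\mathcal K(0)$ is the set of KKT pairs. The definition of $u_2$ gives

$$(u_2,\lambda)\in\mathcal K\big((Q-\beta I)(u_2-\bar\alpha),\ \sigma+A(u_2-\bar\alpha)\big).$$

By (9), $|u_2-\bar\alpha|=O(\sqrt W)$, so both arguments are $O(\sqrt W)$. For small $W$ there is therefore a KKT pair $(u^\circ,\lambda^\circ)$ with

$$|\bar\alpha-u^\circ|+|\lambda-\lambda^\circ|=O(\sqrt W).$$

Let $\Lambda(u)=f(u)+\lambda^T(Au-b)$. Then $\Lambda(u^\circ)=f(u^\circ)$ and $E=\Lambda(\bar\alpha)+O(W)$. Expanding $\Lambda$ at $\bar\alpha$ and using (7) and (8), we get

$$\Lambda(\bar\alpha)-f(u^\circ)=(\rho-\beta v-n)^T(\bar\alpha-u^\circ)+O(W)\le O(W).$$

Expanding at $u^\circ$ instead gives

$$\Lambda(\bar\alpha)-f(u^\circ)=(\nabla f(u^\circ)+A^T\lambda^\circ)^T(\bar\alpha-u^\circ)+(\lambda-\lambda^\circ)^T\sigma+O(W).$$

The first term on the right is nonnegative by the KKT conditions, and the second is $O(W)$. Hence $E=f(u^\circ)+O(W)$.

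The expression minimized in $F$ equals $f(u)+O(|u-\bar\alpha|^2)$. Taking $u=u^\circ$ gives $F\le f(u^\circ)+O(W)$. For the reverse inequality, note that $|u_0-\bar\alpha|\le\theta T+|v|=O(\sqrt W)$. Also $\nabla f(u^\circ)^T(u_0-u^\circ)\ge0$, because $u_0$ is feasible. Therefore $F=f(u_0)+O(W)\ge f(u^\circ)-O(W)$.

Since $\Gamma$, $S$ and $r$ are $O(W)$, we conclude that $\Phi=(1-c_1)f(u^\circ)+O(W)$. □

**Theorem 1.** *Let $Q$ be symmetric, let (2) be feasible, and assume (6). Then there is $\kappa>0$, independent of the initial state, such that every trajectory of (5) satisfies*

$$|x(t)-x^*|+|\mu(t)-\mu^*|\le Ce^{-\kappa t/\tau}\qquad(t\ge0)$$

*for some equilibrium $(x^*,\mu^*)$ and some constant $C$, both depending on the trajectory. The pair $(P(x^*),\mu^*)$ is a KKT pair. If $f$ is convex on the feasible set, then $P(x^*)$ is a global minimizer.*

**Proof.** By Lemma 5, $\Phi$ decreases to a finite limit $\Phi_\infty$, and

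$$\eta\int_t^\infty W\le\Phi(t)-\Phi_\infty.\tag{20}$$

Thus $W\to0$ along a sequence of times tending to infinity, and Lemma 6 gives $\Phi_\infty\in Z$.

Decrease $W_0$ so that distinct points of $Z$ are more than $2C_0W_0$ apart. For all large $t$ we have $\Phi-\Phi_\infty\le C_0W_0$, and at such times

$$\Phi-\Phi_\infty\le C_0W.$$

This is immediate if $W>W_0$. If $W\le W_0$, the point of $Z$ supplied by Lemma 6 lies within $2C_0W_0$ of $\Phi_\infty$ and so equals it.

It follows that eventually $\dot\Phi\le-(\eta/C_0)(\Phi-\Phi_\infty)$. By (20), $\int_t^\infty W$ decays exponentially at rate at least $\eta/C_0$.

We have $S=O(W)$, and $\dot S\le O(W)$ by (12). Hence $S(t)=O\big(\int_{t-1}^tW\big)$ for $t\ge1$, so $v$ and $\sigma$ tend to zero exponentially. Because $\dot{\bar\alpha}=\beta v$ and $\dot{\bar\mu}=\sigma+O(r)$, the averages $\bar\alpha$ and $\bar\mu$ converge exponentially. So do $\alpha=\bar\alpha+v$ and $\mu=\bar\mu+\dot{\bar\mu}/\beta$.

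The first equation of (5) now has the form $\dot x=-Dx+g(t)$ with $g$ exponentially convergent, so $x$ converges exponentially too. None of these rates depends on the initial state. The limit of a trajectory is an equilibrium, and Lemma 1 completes the proof. □

**Corollary 1.** *The conclusion of Theorem 1 holds in each of the following cases.*

(a) *Network (5), with $Q\succeq0$ and arbitrary $d_i>0$.*

(b) *Network (5), with $\theta^2\nu L\le\ell<1$ and $\nu\le\nu_0$, where $\nu_0>0$ depends only on $\ell$, $\theta$ and $d$.*

(c) *The SVM network (3), with $d\ge1/2$, $\nu\le1/50$ and $\nu L\le1/30$.*

(d) *The rescaled SVM network (4), with any symmetric $Q$, provided that $d\ge1/2$ and $\varepsilon\|Q\|\le1/50$.*

**Proof.** For (b), choose $\beta\in(0,d]$ with $\ell+\theta^2\beta^2<1$. The left side of (6) is at most

$$\sqrt{\ell+\theta^2(\beta+\nu)^2}\,\Big(1+2\sqrt{\nu/\beta^3}\Big),$$

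which is below $1$ for small $\nu$. Part (a) is the case $\nu=0$.

For (c), take $\beta=1/2$. The square of the left side of (6) is at most $(1/30+0.52^2)\cdot1.8^2<0.99$. Condition (6) does not involve $p$, so the same computation applied to $\varepsilon Q$ proves (d). □

Part (a) contains Theorem 1 of [3] and adds an exponential rate. Parts (b)–(d) admit indefinite Hessians, and for the SVM none of their thresholds depends on $N$ or $h$.

## 4. Analytical examples

**Example 1.** Let $d\ge1/2$. Suppose that a semidefinite matrix $Q_0$ is implemented as $Q=Q_0+\Delta$, where $\Delta$ is symmetric and

$$\|\Delta\|\le\frac1{50(1+\|Q_0\|)}.$$

Then $\nu\le1/50$ and $\nu L\le1/50$. By Corollary 1(c), the output of (3) converges exponentially to a KKT point of the perturbed problem, however singular $Q_0$ may be.

For a sigmoid kernel, $|q_{ij}|\le1$ and hence $\|Q\|\le N$. By Corollary 1(d), network (4) with $\varepsilon=1/(50N)$ converges exponentially for every training set and all kernel parameters.

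**Example 2.** We show that the constant $1$ in Corollary 1(b) is optimal. Let $N=2$, let $D$ be arbitrary, and let $A$ be a single row with $a=\|A\|^2>0$. Take the orthonormal basis formed by a unit vector of $\ker A$ and by $A^T/\sqrt a$. In this basis let

$$Q=\begin{pmatrix}\gamma&g\\g&m-a\end{pmatrix},\qquad g=\sqrt{\gamma m+a},\quad\gamma>0,\quad m\ge a.$$

The trace is positive and the determinant is $-a(1+\gamma)$. Therefore

$$\nu L=a(1+\gamma),\qquad\nu\to0\ \text{ as }m\to\infty.\tag{21}$$

Suppose that (2) has a KKT point in the interior of $B$. Since $f$ is strictly convex on the feasible segment, this is the only KKT point, and its multiplier is unique. By Lemma 1 the network has exactly one equilibrium. Near it, the dynamics with $\tau=1$ are linear, with matrix

$$\begin{pmatrix}-\gamma&-g&0\\-g&-m&-\sqrt a\\0&\sqrt a&0\end{pmatrix}$$

and characteristic polynomial $s^3+(\gamma+m)s^2+a\gamma$. This polynomial has exactly one real root, which lies below $-(\gamma+m)$. The three roots sum to $-(\gamma+m)$, so the other two have positive real part.

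A convergent trajectory must therefore eventually lie on the stable line of this linear system. The flow maps are Lipschitz in both time directions. Hence the initial states of convergent trajectories lie in a countable union of Lipschitz curves in $\mathbb R^3$, and *almost every trajectory fails to converge*.

Now fix any $\theta\ge1$. Take $A=(1/\theta,0)$, $b=A\alpha^*$ and $p=Q\alpha^*$, where $\alpha^*$ is the centre of $B$. By (21), $\theta^2\nu L=1+\gamma$, and $\gamma$ and $\nu$ can be arbitrarily small. Thus, for every value of $\theta$, Corollary 1(b) is false for each $\ell>1$.

**Example 3.** Apply Example 2 to the SVM with $y=(1,-1)^T$, so that $a=2$. The feasible points are $se$ with $0\le s\le h$, and $f(se)=\gamma s^2-2s$. If $\gamma>1/h$, the unique solution $e/\gamma$ is interior. Network (3) then fails to converge from almost every initial state, for every $D$, although

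$$\nu L=2+2\gamma$$

and $\nu$ can be arbitrarily small. No positive bound on $\nu$ alone therefore guarantees convergence. Letting $h$ grow shows that, even for SVMs, Corollary 1(b) is false for each $\ell>2$.

## 5. Concluding remarks

Under condition (6), the compact network of Yang, He and Hu converges exponentially from every initial state to a single equilibrium. The condition covers all semidefinite Hessians and a range of indefinite ones that does not shrink with the sample size. With leakage constants at least $1/2$, rescaling the objective brings any symmetric kernel into this range without adding neurons.

For a nonconvex problem the limit is guaranteed only to be a KKT point, and the rate $\kappa$ is not explicit because it depends on a polyhedral error bound. As $\nu\to0$, the worst-case threshold for $\theta^2\nu\|Q\|$ is exactly $1$ over problems of the form (2). Over SVM problems alone it lies between $1$ and $2$, and its exact value is left open.
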